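# When Derived Facts Cost as Much as New Ones: An Algebraic Criterion and an Exact Multi-Hop Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Facts derived by known rules add no entropy to a world. We show that recognizing them at a fixed false-positive rate can nevertheless cost unboundedly more than recognizing the atomic facts. Our atomic relations are independent random bijections between entity types of size $M\to\infty$. Rules compose relations and their inverses, and a false claim has a uniformly random wrong tail of the correct type.

If $R=o(\log M)$ rules satisfy no algebraic identity, then for a suitable arrangement of types their consequences require asymptotically as much memory as $R$ new random relations. This can happen with only two atomic relations. Conversely, any identity in a fixed rule list saves memory at perfect recall and small false-positive rates.

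We also determine the cost of all $k$-hop compositions with $d\ge2$ separate relations per hop, for fixed $k$ and $d^{\lceil k/2\rceil-1}=o(\log M)$. At perfect recall and false-positive rate $1/q$, with $q\geq2$ a fixed integer, the cost per entity is asymptotically $d^{(k+1)/2}\log q$ for odd $k$ and $(2d-1)d^{k/2-1}\log q$ for even $k$. The lower bounds hold for arbitrary memories.

## 1 Introduction

A model with limited memory cannot separate random facts from plausible non-facts without error. In the sparse regime, recall $\alpha$ and false-positive rate $\beta$ cost $D_{\mathrm{KL}}(\mathrm{Bern}(\alpha)\|\mathrm{Bern}(\beta))$ nats per fact (Guo and Li, 2026).

Xu et al. (2026) bring this view of hallucination to a world where rules act on $n_1$ atomic facts. They split the information in a model into rule learning, atomic-fact memory and excess memorization. For a total budget $C$, perfect atomic recall and sparse facts, they prove
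$$
C\ \ge\ C_{\mathrm{rule}}+C_{\mathrm{gen}}+n_1\log(1/\beta),\tag{1}
$$
where the first two terms account for rule recovery and the generalization gap.

The rate $\beta$ in (1) concerns atomic claims only. For an exact memory this restriction is harmless, since composite facts can be recomputed. A lossy memory, however, may recognize a fact without being able to name its tail, and so may be unable to follow a chain of facts. *How far can the last term of (1) be raised when composite claims must also be recognized?*

The most expensive possibility is that every composite fact must be treated as new. *Which rules can force this, and which allow memory to be shared?*

We answer these questions for bijective relations. Our results are as follows.

- **An algebraic criterion** (Theorem 3.1). Rules that satisfy no identity force the largest possible cost on every sufficiently fine system of entity types. Rules that satisfy an identity admit a saving on every system of types, at perfect recall and small $\beta$.
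- **An exact multi-hop law** (Theorem 4.1). When $d^{\lceil k/2\rceil-1}=o(\log M)$, the $d^k$ rules of depth $k$ cost as much as $\Theta(d^{\lceil k/2\rceil})$ independent relations. We obtain the leading constant at perfect recall with $1/\beta$ an integer. For odd $k\ge3$ and growing $d$, we obtain it at every operating point.
- **A direct-sum theorem** (Theorem 3.3). Relational structures of small degree cannot share a significant amount of memory once their entities are named independently, even if the structures are isomorphic. Both lower bounds rest on this theorem.

Corollary 4.2 inserts these costs into (1).

**Other Related Literature.** Lower bounds for approximate membership go back to Carter et al. (1978). Guo and Li (2026) and Wang et al. (2026) give rate–distortion bounds for unstructured facts. For composite facts, Johnston et al. (2025) measure the two-hop capacity of transformers, and Ravfogel et al. (2026) bound the size of transformers that answer multi-hop queries. Shirzad et al. (2026) bound the per-entity features needed to retrieve path endpoints. Graph sketches (Esperet et al., 2022; Naor and Pekel, 2023) answer queries from two vertex labels. Our bounds allow any representation and any query procedure.

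The closest mathematical precedent is Gerencsér and Harangi (2017). For factors of i.i.d. on a regular tree, they prove sharp decay of normalized mutual information with exponent about $k/2$ at distance $k$. Their proof uses free subgroups generated by palindrome-like words, and we borrow that choice of words. Backhausz et al. (2017) obtain related inequalities from covering graphs. These results concern labels computed locally from independent seeds, whereas our memory may depend on the whole graph in any way.

## 2 Preliminaries

**Notations.** Logarithms are natural. Permutations act on the right, so $x\pi\pi'$ applies $\pi$ first. We fix $0<\beta<\alpha\le1$ and write
$$\kappa(\alpha,\beta)=D_{\mathrm{KL}}(\mathrm{Bern}(\alpha)\|\mathrm{Bern}(\beta)).$$
In particular, $\kappa(1,\beta)=\log(1/\beta)$. All limits are as $M\to\infty$.

**Atomic Facts.** Let $F$ be the free group on a finite set of relation symbols. A *schema* is a finite set $T$ of types on which $F$ acts: each relation $s$ permutes the types by $t\mapsto ts$. A schema $T'$ *refines* $T$ if some map $T'\to T$ commutes with all relations.

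The entities are $T\times[M]$. For each type $t$ and relation $s$, draw an independent uniform permutation $\pi_{t,s}$ of $[M]$. Relation $s$ sends $(t,x)$ to $(ts,x\pi_{t,s})$. Each such edge is an atomic fact, and $B$ denotes the collection of all of them.

**Rules and Claims.** A *rule* is a word $w\in F$. Following its letters sends $(t,x)$ to $(tw,x\pi_{t,w})$ for a permutation $\pi_{t,w}$. A *claim* for $w$ is a triple $((t,x),w,(tw,z))$, and it is true when $z=x\pi_{t,w}$. Thus only tails of the correct type count as plausible.

Let $\mathcal R=(w_1,\dots,w_R)$ be a list of rules. An *identity of length* $\ell\ge1$ is an equation
$$w_{i_1}^{\epsilon_1}\cdots w_{i_\ell}^{\epsilon_\ell}=1\quad\text{in }F,\qquad \epsilon_j=\pm1,$$
in which no two adjacent factors have the same index and opposite signs. The list is *free* if it has no identity.

**Memory Cost.** A memory $W$ is any random variable, jointly distributed with $B$, that determines which claims are accepted. Coins used at query time are included in $W$. Recall and false-positive rate are the probabilities of accepting a uniformly random true claim and a uniformly random false claim for the rules in $\mathcal R$. The cost per entity is
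$$
\mathsf C(\alpha,\beta)=\inf_W\frac{I(W;B)}{|T|M},
$$
where $W$ has recall at least $\alpha$ and false-positive rate at most $\beta$. A lower bound on $I(W;B)$ is also a lower bound on storage.

**The Independent Filter.** Suppose exactly $n$ claims are true. Accept each true claim with probability $\alpha$ and each false claim with probability $\beta$, all independently. Given $B$, the accepted set has divergence $n\kappa(\alpha,\beta)$ from the product $\mathrm{Bern}(\beta)$ law. Hence this memory satisfies
$$I(W;B)\le n\kappa(\alpha,\beta).\tag{2}$$
It follows that $\mathsf C(\alpha,\beta)\le R\kappa(\alpha,\beta)$ on every schema. This is the cost of ignoring how the facts were derived.

## 3 Which Rules Save Memory

### 3.1 An Algebraic Criterion

Our first result identifies the rule lists for which the independent filter can be optimal at every operating point.

**Theorem 3.1.** *Let $\mathcal R$ be a list of $R$ rules.*

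*(a) If $\mathcal R$ is free, there is a schema $T_{\mathcal R}$ such that, on it and on each of its refinements,*
$$\mathsf C(\alpha,\beta)=(1-o(1))\,R\,\kappa(\alpha,\beta)$$
*for all fixed $0<\beta<\alpha\le1$. The list and the schema may vary with $M$, provided $R=o(\log M)$.*

*(b) Suppose $\mathcal R$ is fixed and has an identity of length $\ell$. Then on every fixed schema, for every integer $q\ge2$ and every fixed $\beta\le q^{-\ell}$,*
$$\mathsf C(1,\beta)\le R\log(1/\beta)-\log q+o(1).$$

**Remark 3.1 (Two relations suffice).** Take relations $a,b$ and the rules $a^iba^{-i}$ for $0\le i<R$. Let $T=\mathbb Z_R\times\mathbb Z_2$, where $a$ increments the first coordinate and $b$ increments the second. The conclusion of part (a) holds on this schema (Appendix A.4).

Here the atomic facts can be recognized with $2\kappa(\alpha,\beta)$ nats per entity, while their consequences need $(1-o(1))R\kappa(\alpha,\beta)$. The statement cannot extend to $R\gg\log M$, because $2\log M$ nats per entity store the world exactly.

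### 3.2 Independently Named Structures

The composite relations can be strongly dependent, so their individual information costs cannot simply be added. We show that independence of the entity *names* is enough.

Fix $\lambda>0$ and put
$$
\mu=\frac{e^\lambda-1}{1+(e^\lambda-1)\beta},\qquad
\psi=\log\bigl(1+(e^\lambda-1)\beta\bigr)-\mu\beta .
$$
By concavity, $\psi$ is the maximum of $\log(1+(e^\lambda-1)b)-\mu b$ over $b\in[0,1]$.

Let $\sigma=(\sigma_e)_{e\in E}$ be a random family of permutations of $[M]$. A *test* is a family $A=(A_e)_{e\in E}$ of subsets of $[M]^2$, which we identify with their indicators. Define
$$
\operatorname{sc}(A,\sigma)=\lambda\sum_{e,x}A_e(x,x\sigma_e)-\frac{\mu}{M}\sum_e|A_e|,
$$
$$
\mathcal V(\sigma)=\sup_A\bigl\{\mathbb E\operatorname{sc}(A,\sigma)-I(A;\sigma)\bigr\},
$$
where the supremum is over random tests jointly distributed with $\sigma$. The score rewards recall and penalizes acceptance, so an upper bound on $\mathcal V$ gives a lower bound on memory. Below, $M_0$ is an absolute constant.

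**Lemma 3.2.** *If the $\sigma_e$ are independent and uniform, $M\ge M_0$ and $\lambda\le\frac1{60}\log M$, then*
$$\mathcal V(\sigma)\le|E|\,(\psi M+M^{14/15}).$$

Now let $E$ be the edge set of a directed multigraph, with $e$ running from $e^-$ to $e^+$. Given a permutation $\phi_t$ at each vertex, define the *renamed* family by
$$\sigma^\phi_e=\phi_{e^-}^{-1}\sigma_e\phi_{e^+}.$$

**Theorem 3.3.** *Let the multigraph be a vertex-disjoint union of loopless multigraphs $G_1,\dots,G_g$, with at most $\Delta$ edges incident to each vertex. Let $\sigma$ have any joint law, and let $\sigma^{(i)}$ be its restriction to $G_i$. Let the $\phi_t$ be uniform, mutually independent and independent of $\sigma$. If $M\ge M_0$ and $\lambda\Delta\le\frac1{60}\log M$, then*
$$
\mathcal V(\sigma^\phi)\le\sum_{i=1}^g\mathcal V(\sigma^{(i)})+5|E|M^{14/15}.
$$

The theorem applies even when all the $\sigma^{(i)}$ are equal. Its proof replaces an arbitrary test by one that distinguishes only about $M^{1/3}$ classes of names at each vertex. The description of such a test is too short to reveal much about the shared structure. Almost all the cost then lies in the assignment of names, and this cost is paid separately in each $G_i$.

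## 4 Multi-Hop Setting

We now use a single entity type and $kd$ relations, with a separate group of $d\ge2$ relations for each of $k$ hops. Write $\pi_{j,i}$ for the uniform permutation of hop $j\in[k]$ and index $i\in\mathbb Z_d$. There are $n_1=kdM$ atomic facts. The rules are all $d^k$ compositions
$$\pi_w=\pi_{1,w_1}\pi_{2,w_2}\cdots\pi_{k,w_k},\qquad w\in\mathbb Z_d^k .$$
For $k\ge2$ these rules satisfy many identities. The next theorem measures how much the identities save. Define
$$
R_{d,k}=\begin{cases}d^{(k+1)/2},&k\text{ odd},\\[2pt](2d-1)\,d^{k/2-1},&k\text{ even}.\end{cases}
$$

**Theorem 4.1.** *Fix $k$, and let $d=d(M)\ge2$ satisfy $d^{\lceil k/2\rceil-1}=o(\log M)$.*

*(a) For all fixed $0<\beta<\alpha\le1$,*
$$\mathsf C(\alpha,\beta)\ge(1-o(1))\,R_{d,k}\,\kappa(\alpha,\beta).$$

*(b) For every fixed integer $q\ge2$,*
$$\mathsf C(1,1/q)=(1+o(1))\,R_{d,k}\log q .$$
*A deterministic data structure attains this cost in storage, for every choice of the permutations.*

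*(c) If $k\ge3$ is odd and $d\to\infty$, then the bound in (a) is asymptotically attained for every $\alpha$ and $\beta$.*

For $k=1,\dots,5$, the values of $R_{d,k}$ are $d$, $2d-1$, $d^2$, $2d^2-d$ and $d^3$. The law cannot extend to $d^{\lceil k/2\rceil-1}\gg\log M$, where exact storage is cheaper.

The construction in (b) refines the familiar meet-in-the-middle scheme, in which the head and the tail each record a color of the midpoint. We choose the coloring so that two of the relations give almost identical records.

**Remark 4.1.** The experiments of Xu et al. (2026) form $d^2$ two-hop rules from $2d$ relations. In our bijective analogue, these rules cost $2d-1$ units of $M\log q$, slightly less than the $2d$ units of the atomic facts. With a third hop, the ratio of composite cost to atomic cost becomes $d/3$.

### 4.1 Consequence for the Joint Budget

Place either world in the training model of Xu et al. (2026, Section 4). A uniform latent variable $\Theta$, independent of $B$, determines which composite relation name denotes which word of the list. The learner sees a sample $S$ of the true facts and outputs $W$. Let $C_{\mathrm{rule}}$ and $C_{\mathrm{gen}}$ be as in their joint budget theorem, under its rule-decoding assumption.

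**Corollary 4.2.** *Suppose that $I(W;S)\le C$, and that $W$ has recall at least $\alpha$ and false-positive rate at most $\beta$ on composite claims. Then*
$$
C\ge C_{\mathrm{rule}}+C_{\mathrm{gen}}+(1-o(1))\,n_{\mathrm{eff}}\,\kappa(\alpha,\beta).
$$
*Here $n_{\mathrm{eff}}=R|T|M$ under the conditions of Theorem 3.1(a), and $n_{\mathrm{eff}}=R_{d,k}M$ under those of Theorem 4.1.*

In the first case, $n_{\mathrm{eff}}$ is the total number of composite facts. In both cases $n_{\mathrm{eff}}/n_1$ can be arbitrarily large. A learner that observes all of $B$ can attain the memory term, by (2) in the first case and at the operating points of Theorem 4.1(b,c) in the second.

## 5 Conclusion and Limitations

The memory needed to recognize composite facts depends on the identities among the rules. It can far exceed the memory needed to recognize the atomic facts, even when the rules are known.

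Our analysis assumes random bijections and uniformly chosen false tails of the correct type. It is asymptotic, and it does not describe what a training algorithm will find. Theorem 3.1(a) chooses the schema according to the rules, and we do not know whether it holds for every free list with a single type. The exact cost of a general list with identities also remains open, as does the multi-hop constant at general $(\alpha,\beta)$ outside case (c).

# Appendix

## A Omitted Proofs

We repeatedly use the Gibbs variational principle on a finite set:
$$\mathbb E_P[u]-D_{\mathrm{KL}}(P\|Q)\le\log\mathbb E_Q[e^u],\tag{3}$$
with equality when $P\propto e^uQ$.

### A.1 Sampling the Columns of a Permanent

We need three classical facts about $M\times M$ matrices.

1. Every positive matrix can be written as $f(v,x)=r_vP(v,x)c_x$, with $r_v,c_x>0$ and $P$ doubly stochastic (Sinkhorn, 1964).
2. A doubly stochastic matrix has permanent at least $M!/M^M\ge e^{-M}$ (Egorychev, 1981; Falikman, 1981).
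3. A zero–one matrix with $r$ ones in each row has permanent at most $(r!)^{M/r}$ (Brégman, 1973).

Estimating permanents by scaling follows Linial et al. (2000) and Barvinok and Samorodnitsky (2011). Replacing a dense object by a small sample is an idea from property testing (Goldreich et al., 1998).

Suppose $P\ge0$ has row sums $1$ and entries at most $\gamma/M$, where $1\le\gamma\le M$. Put $r=\lfloor M/\gamma\rfloor\ge M/(2\gamma)$. Each row is a convex combination of vectors $\mathbf 1_U/r$ with $|U|=r$. Multilinearity, fact 3 and $r!\le er(r/e)^r$ give
$$\log\operatorname{per}P\le-M+2\gamma\log(eM).\tag{4}$$

Fix a partition of $[M]$ into $m=\lceil M^{1/3}\rceil$ blocks of size at most $2M/m$. Let $J:[M]\to[M]$ be constant on each block, with independent uniform values on different blocks. Write $f^J(v,x)=f(v,J(x))$.

**Lemma A.1.** *If $M\ge M_0$ and all entries of $f$ lie in $[1,M^{1/60}]$, then*
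$$\mathbb E\log\operatorname{per}f^J\ge\log\operatorname{per}f-2M^{14/15}.$$

*Proof.* Scale $f$ as in fact 1 and put $\gamma=M^{1/30}$. Since $c_x=\sum_vf(v,x)/r_v$, the numbers $c_x$ lie within a factor $M^{1/60}$ of each other. Entries in one row of $P$ therefore lie within a factor $\gamma$ of each other, so
$$\frac1{\gamma M}\le P(v,x)\le\frac\gamma M .$$
Each $J(x)$ is uniform, which gives $\mathbb E\sum_x\log c_{J(x)}=\sum_x\log c_x$. Hence
$$\mathbb E\log\operatorname{per}f^J-\log\operatorname{per}f=\mathbb E\log\operatorname{per}P^J-\log\operatorname{per}P.\tag{5}$$

The columns of $P^J$ sum to $1$. Its row sum $s_v$ has mean $1$ and is a sum of $m$ independent terms in $[0,2\gamma/m]$. Let $\varepsilon=M^{-1/10}$. By Hoeffding's inequality, $|s_v-1|\le\varepsilon$ for all $v$, except with probability at most
$$2Me^{-m\varepsilon^2/(2\gamma^2)}\le2Me^{-M^{1/15}/2}.$$

On this good event, define $P'(v,x)=P^J(v,x)+(1-s_v)/M$. Its rows sum to $1$, and so do its columns because $\sum_vs_v=M$. Moreover,
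$$|P'-P^J|\le\varepsilon\gamma P^J=M^{-1/15}P^J$$
entrywise. Thus $P'$ is doubly stochastic and $P'\le(1+M^{-1/15})P^J$. Fact 2 yields
$$\log\operatorname{per}P^J\ge-M-M^{14/15}.$$

On the bad event, we still have $\operatorname{per}P^J\ge M!(\gamma M)^{-M}\ge(e\gamma)^{-M}$. Therefore $\mathbb E\log\operatorname{per}P^J\ge-M-M^{14/15}-o(1)$. Combining this with (4) and (5) proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Apply (3) conditionally on the test. This gives
$$\mathcal V(\sigma)\le\max_A\log\mathbb E\,e^{\operatorname{sc}(A,\sigma)},$$
where $A$ is now deterministic. The expectation factors over $e$, so it suffices to consider one permutation.

Let $b_x$ be the density of row $x$ of $A$, and put $f(x,z)=e^{\lambda A(x,z)}$. Then
$$\log\mathbb E\,e^{\operatorname{sc}(A,\sigma)}=\log\frac{\operatorname{per}f}{M!}-\mu\sum_xb_x .$$
Row $x$ of $f$ sums to $M(1+(e^\lambda-1)b_x)$. After the rows are normalized, every entry is at most $e^\lambda/M$. By (4) and $M!\ge(M/e)^M$, the last display is at most
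$$
\sum_x\Bigl[\log\bigl(1+(e^\lambda-1)b_x\bigr)-\mu b_x\Bigr]+2e^\lambda\log(eM)\le\psi M+M^{14/15}.\qquad∎
$$

### A.3 Proof of Theorem 3.3

First consider one multigraph $G_i$, with edge set $E_i$ and with isolated vertices discarded. For a deterministic test $A$ and family $\tau$ on $E_i$, define
$$Z(A,\tau)=\mathbb E_\phi\,e^{\operatorname{sc}(A,\tau^\phi)} .$$
Let $\mathcal N_i$ consist of the tests in which every $A_e$ is a union of products of two blocks. Then $\log|\mathcal N_i|\le|E_i|m^2\log2$.

**Step 1: block tests suffice.** We claim that, for every $\tau$,
$$\max_A\log Z(A,\tau)\le\max_{A\in\mathcal N_i}\log Z(A,\tau)+4|E_i|M^{14/15}.\tag{6}$$

Fix $A$ and a vertex $t$. Let $\xi$ denote the renamings at all other vertices. The reward part of the score is
$$\lambda\sum_{e,v}A_e(v\phi_{e^-},\,v\tau_e\phi_{e^+}).$$
Because there are no loops, averaging its exponential over $\phi_t$ gives $c(\xi)\operatorname{per}(f_\xi)/M!$. Here $c(\xi)$ collects the edges not incident to $t$, and
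$$
\log f_\xi(v,x)=\lambda\sum_{e:\,e^-=t}A_e(x,\,v\tau_e\phi_{e^+})+\lambda\sum_{e:\,e^+=t}A_e(v\tau_e^{-1}\phi_{e^-},\,x).
$$
The entries of $f_\xi$ lie in $[1,e^{\lambda\Delta}]\subseteq[1,M^{1/60}]$.

Obtain $A^J$ from $A$ by applying $J$ to every argument that belongs to $t$. This changes $f_\xi$ to $f_\xi^J$ and leaves $c(\xi)$ unchanged. With $\nu(\xi)\propto c(\xi)\operatorname{per}f_\xi$, Jensen's inequality gives
$$
\log\frac{\sum_\xi c(\xi)\operatorname{per}f^J_\xi}{\sum_\xi c(\xi)\operatorname{per}f_\xi}
\ge\mathbb E_\nu\bigl[\log\operatorname{per}f_\xi^J-\log\operatorname{per}f_\xi\bigr].
$$
The penalty is unchanged in expectation, since $\mathbb E|A_e^J|=|A_e|$. By Lemma A.1, some value of $J$ therefore satisfies
$$\log Z(A^J,\tau)\ge\log Z(A,\tau)-2M^{14/15}.$$

Repeat this at each of the at most $2|E_i|$ vertices. Each replacement preserves the block structure obtained earlier, so the final test lies in $\mathcal N_i$. This proves (6).

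**Step 2: a block test yields a memory for the original family.** Given $\sigma^{(i)}$, choose $A^*\in\mathcal N_i$ maximizing $Z(\cdot,\sigma^{(i)})$. Then draw a renaming $\phi'$ from the law $Q$ proportional to $\exp\operatorname{sc}(A^*,(\sigma^{(i)})^{\phi'})$. Define
$$A'_e(v,v')=A^*_e(v\phi'_{e^-},\,v'\phi'_{e^+}).$$
Then $\operatorname{sc}(A',\sigma^{(i)})=\operatorname{sc}(A^*,(\sigma^{(i)})^{\phi'})$, and
$$
I(A';\sigma^{(i)})\le H(A^*)+I(\phi';\sigma^{(i)}\mid A^*)\le\log|\mathcal N_i|+\mathbb E\,D_{\mathrm{KL}}(Q\|\mathrm{Unif}).
$$
The equality case of (3) now gives
$$\mathcal V(\sigma^{(i)})\ge\mathbb E\log Z(A^*,\sigma^{(i)})-\log|\mathcal N_i|.$$
Together with (6) and $m^2\log 2\le M^{14/15}$, this yields
$$\mathbb E\max_A\log Z(A,\sigma^{(i)})\le\mathcal V(\sigma^{(i)})+5|E_i|M^{14/15}.\tag{7}$$

**Step 3: information about the names adds.** Let $A$ be any random test for $\sigma^\phi$. We may take it to be conditionally independent of $(\sigma,\phi)$ given $\sigma^\phi$. Write $\phi^{(i)}$ for the renamings in $G_i$. These are independent given $\sigma$, so
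$$I(A;\sigma^\phi)=I(A;\sigma,\phi)\ge I(A;\phi\mid\sigma)\ge\sum_iI(A;\phi^{(i)}\mid\sigma).$$
The score is also a sum over $i$. Apply (3) to the conditional law of each $\phi^{(i)}$ given $(A,\sigma)$. We obtain
$$\mathbb E\operatorname{sc}(A,\sigma^\phi)-I(A;\sigma^\phi)\le\sum_i\mathbb E\log Z(A^{(i)},\sigma^{(i)}).$$
The theorem follows from (7). ∎

### A.4 Proof of Theorem 3.1

**From $\mathcal V$ to memory.** Suppose $\sigma$ is a function of $B$, and $W$ determines a test with average recall at least $\alpha$ and average false-positive rate at most $\beta$. Its expected score is at least $|E|(\lambda\alpha M-\mu\beta M-\mu)$. If $\mathcal V(\sigma)\le|E|M(\psi+o(1))$, then data processing gives
$$
\frac{I(W;B)}{|E|M}\ge\lambda\alpha-\log\bigl(1+(e^\lambda-1)\beta\bigr)-o(1).\tag{8}
$$
The supremum of the main term over $\lambda>0$ is $\kappa(\alpha,\beta)$. It is therefore enough to bound $\mathcal V$ in this way for each fixed $\lambda$.

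The next lemma supplies the schema.

**Lemma A.2.** *Let $\mathcal R$ be free, and let $H\le F$ be the subgroup it generates. There is a schema $T_{\mathcal R}$ such that every refinement $T$ has two properties:*

*(i) $tw\ne t$ for all $t\in T$ and $w\in\mathcal R$;*

*(ii) for each $H$-orbit $O\subseteq T$, the permutations $(\pi_{t,w})_{t\in O,\,w\in\mathcal R}$ are independent and uniform.*

*Proof.* A finitely generated subgroup of a free group is a free factor of a finite-index subgroup (Hall, 1949; Burns, 1969). Hence $\mathcal R$ extends to a basis of a finite-index subgroup $H'\le F$. Free groups are residually finite, so there is a finite-index normal subgroup $N$ of $F$ that lies in $H'$ and contains no rule. Take $T_{\mathcal R}=F/N$. In any refinement, every stabilizer lies in $N$. This gives (i).

For (ii), suppose a group $G$ acts on a finite set $X$. A *cocycle* is a family of permutations satisfying $\pi_{t,gg'}=\pi_{t,g}\pi_{tg,g'}$. There are two ways to parametrize cocycles.

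First, if $G$ is free, the values at pairs (type, basis element) can be chosen arbitrarily, and they determine the cocycle.

Second, suppose the action is transitive. Fix $t_0$ with stabilizer $L$, and choose elements $g_t$ with $t_0g_t=t$ and $g_{t_0}=1$. A cocycle gives a homomorphism $\theta(g)=\pi_{t_0,g}$ on $L$ and permutations $\eta_t=\pi_{t_0,g_t}$ for $t\ne t_0$. Every such choice arises from exactly one cocycle, namely
$$\pi_{t,g}=\eta_t^{-1}\,\theta(g_t\,g\,g_{tg}^{-1})\,\eta_{tg},\qquad\eta_{t_0}=\mathrm{id}.$$

Now fix $t_0\in O$. By the first parametrization, our world is a uniform cocycle for $F$ on $t_0F$. The action of $H'$ on $t_0H'$ has the same stabilizer $L$, because $L\le N\le H'$. Choose $g_t\in H'$ whenever $t\in t_0H'$.

In the second parametrization, restricting to $H'$ and $t_0H'$ merely forgets some of the $\eta_t$. The restricted cocycle is therefore uniform. The first parametrization, applied to a basis of $H'$ containing $\mathcal R$, now gives (ii). ∎

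The schema of Remark 3.1 also has both properties. Each rule flips the second coordinate of the type, so the orbits are the sets $\{t\}\times\mathbb Z_2$. Within one orbit, the $2R$ composite permutations use $2R$ distinct $b$-permutations, one each. They are therefore independent and uniform given the $a$-permutations.

**Part (a).** The upper bound is (2). For the lower bound, form the multigraph on $T$ with an edge $t\to tw$ carrying $\pi_{t,w}$ for each type and rule. It is loopless by (i), has degree $2R$, and is a disjoint union over the $H$-orbits. Call this family $\sigma$.

Replacing each $\pi_{t,s}$ by $\phi_t^{-1}\pi_{t,s}\phi_{ts}$ preserves the law of $B$ and changes $\sigma$ to $\sigma^\phi$. Hence $\mathcal V(\sigma)=\mathcal V(\sigma^\phi)$.

For fixed $\lambda$ and $R=o(\log M)$, Theorem 3.3 applies when $M$ is large. By (ii), Lemma 3.2 applies to each orbit. Thus
$$\mathcal V(\sigma)\le R|T|\,(\psi M+6M^{14/15}),$$
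and (8) completes the proof.

**Part (b).** We may assume the identity is a shortest one, since shortening it preserves $\beta\le q^{-\ell}$. Its partial products $g_0=1,g_1,\dots,g_{\ell-1}$ are then distinct, and $g_\ell=1$.

If step $j$ uses rule $w$, order $g_{j-1},g_j$ as a pair $(g,g')$ with $g'=gw$. Two steps that use the same rule give different pairs. Otherwise $\ell=2$ and the two factors would cancel, which the definition excludes. Rule $w$ thus receives $n_w$ pairs with distinct second entries, and $\sum_wn_w=\ell$.

Let $h$ be a uniformly random $q$-coloring of the entities, independent of $B$. Store $h$ and the tables $y\mapsto h(yg_j^{-1})$ for $1\le j<\ell$. Together they carry at most $(\ell-1)\log q$ nats about $B$ per entity. For a claim $(y,w,y')$, check that
$$h(yg^{-1})=h(y'g'^{-1})$$
for each pair $(g,g')$ of $w$. Every true claim passes.

In a random false claim, $y'$ is within total variation distance $1/M$ of an independent uniform entity of its type. So the entities $y'g'^{-1}$ avoid all the entities $yg^{-1}$, except with probability $O(1/M)$.

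They are also distinct from one another, except with probability $O(1/M)$, because a fixed nontrivial reduced word fixes a given entity with probability $O(1/M)$. To see this, expose its path one letter at a time. Until the path revisits an entity, every step uses an unexposed permutation entry.

A false claim for $w$ therefore passes with probability at most $q^{-n_w}+\delta$, where $0\le\delta=O(1/M)$. Require it also to pass an independent filter with recall $1$ and false-positive rate
$$\beta_w=\frac{\beta}{q^{-n_w}+\delta}\le1 .$$
The combined false-positive rate is at most $\beta$. The parts of the memory are independent given $B$, so their information is subadditive. By (2), the cost per entity is at most
$$(\ell-1)\log q+\sum_w\log(1/\beta_w)=R\log(1/\beta)-\log q+o(1).\qquad∎$$

### A.5 Proof of Theorem 4.1

**Part (a).** Define sets of words by
$$
\mathcal P_1=\mathbb Z_d,\qquad
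\mathcal P_2=\{(i,j):i=0\text{ or }j=0\},
$$
$$
\mathcal P_k=\{(i,u,i):i\in\mathbb Z_d,\ u\in\mathcal P_{k-2}\}.
$$
Then $|\mathcal P_k|=R_{d,k}$. Let $\mathcal V_k=\mathcal V((\pi_w)_{w\in\mathcal P_k})$. We show by induction that, for fixed $\lambda$ and large $M$,
$$\mathcal V_k\le R_{d,k}\,(\psi M+3kM^{14/15}).\tag{9}$$

For $k=1$, the permutations are independent and uniform. The same holds for $k=2$. Indeed, given $\pi_{2,0}$, the products $\pi_{1,i}\pi_{2,0}$ are independent and uniform. Given these as well, so are the products $\pi_{1,0}\pi_{2,j}$ with $j\ne0$. Lemma 3.2 covers both cases.

For $k\ge3$, let $\tau_u$ be the composition of hops $2,\dots,k-1$ along $u\in\mathcal P_{k-2}$. Then
$$\pi_{(i,u,i)}=\pi_{1,i}\,\tau_u\,\pi_{k,i}.$$
For each $i$, take a graph with two vertices and $R_{d,k-2}$ parallel edges carrying $(\tau_u)_u$. Rename its vertices by $\pi_{1,i}^{-1}$ and $\pi_{k,i}$. These $2d$ renamings are uniform, mutually independent and independent of $\tau$.

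The degree is $R_{d,k-2}\le2d^{\lceil k/2\rceil-1}=o(\log M)$. Theorem 3.3 therefore gives
$$\mathcal V_k\le d\,\mathcal V_{k-2}+5R_{d,k}M^{14/15},$$
which proves (9).

For any $v\in\mathbb Z_d^k$, the family indexed by $\mathcal P_k+v$ has the same law as the family indexed by $\mathcal P_k$. So $I(W;B)$ is at least the expected score on $\mathcal P_k+v$ minus $\mathcal V_k$. Averaging over $v$ gives every rule equal weight. Hence (8) holds with $|E|=R_{d,k}$, and (a) follows.

**Part (b).** Only the upper bound remains. Let $p=\lceil k/2\rceil$ and $\zeta=\pi_{p,0}^{-1}\pi_{p,1}$. List $[M]$ cycle by cycle along $\zeta$. Cut the list into $q$ intervals whose sizes differ by at most one, and let $h(y)$ be the interval containing $y$.

If $h(y\zeta)\ne h(y)$, then $y$ either immediately precedes a cut or ends a cycle that was split by a cut. There are fewer than $2q$ such points.

Write a rule as $w=uv$ with $|u|=p$, and let $\pi_u,\pi_v$ be the corresponding partial compositions. Consider the head tables and tail tables
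$$x\mapsto h(x\pi_u),\qquad z\mapsto h(z\pi_v^{-1}).$$
Accept $(x,uv,z)$ when the two entries agree. All true claims are accepted. For each $(x,w)$, at most $\lceil M/q\rceil-1\le(M-1)/q$ false tails are accepted, so the false-positive rate is at most $1/q$.

Store all $d^{k-p}$ tail tables, and the $(d-1)d^{p-1}$ head tables whose last letter is not $1$. Since $\pi_{u'1}=\pi_{u'0}\zeta$, each remaining head table differs from a stored one in fewer than $2q$ positions. Store only those differences. The total storage is at most
$$
\bigl[(d-1)d^{p-1}+d^{k-p}\bigr]M\log q+2qd^{p-1}\log(qM+1)
$$
nats. The bracket equals $R_{d,k}$, and the second term is $o(R_{d,k}M)$.

**Part (c).** Let $p=(k+1)/2$, and let $h$ be any fixed coloring with $d$ classes whose sizes differ by at most one. Store the tail tables, at a cost of $d^{p-1}M\log d=o(d^pM)$.

Call a triple $(x,u,c)$ true when $c=h(x\pi_u)$. Store an independent filter for these triples with rates $(\alpha,\beta-1/d)$. Accept $(x,uv,z)$ when the filter accepts $(x,u,h(z\pi_v^{-1}))$.

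The recall is $\alpha$. A random false claim produces a true triple with probability at most $1/d$, so the false-positive rate is at most $\beta$. By (2), the filter costs at most
$$d^pM\,\kappa(\alpha,\beta-1/d)=(1+o(1))\,R_{d,k}M\,\kappa(\alpha,\beta).\qquad∎$$

### A.6 Proof of Corollary 4.2

In proving their joint budget theorem, Xu et al. (2026) establish
$$I(W;B\mid\Theta)\le C-C_{\mathrm{rule}}-C_{\mathrm{gen}}.$$
That step uses the chain rule, Fano's inequality and their generalization bound. It makes no use of the law of $B$.

The pair $(W,\Theta)$ is a memory in the sense of Section 2, with the same recall and false-positive rate as $W$. Since $\Theta$ is independent of $B$, we have $I(W,\Theta;B)=I(W;B\mid\Theta)$. Applying Theorem 3.1(a) or Theorem 4.1(a) to this memory gives the result. ∎
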